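# How Much Notice Does Time-Optimal Predictive Control Need? Sharp Thresholds for the Quadcopter Outer Loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a predictive controller can use the entire time-varying thrust reserve of a quadcopter and remain stable, when only the next $H$ seconds of that reserve are certain. We consider the unfiltered outer loop with linear drag $d$ and an acceleration bound that may vary, with jumps, between two levels of ratio $r$. For a single axis, and for a ball constraint with isotropic drag, the minimum-time controller is uniformly globally asymptotically stable if and only if $dH>\psi(r)$, for an explicit function $\psi$. This function vanishes exactly for $r\le3$, stays below $\ln2$ and tends to $\ln 2$. For a drag-free axis, we determine the best speed-up on large rest-to-rest transfers among stabilizing controllers without memory across revisions of the bound. It is below $2+\sqrt2$ for all $r$ and $H$. Finally, for controllable single-input systems without eigenvalues in the open right half-plane, every $r$ admits a sufficient finite $H$ if and only if at most one eigenvalue, counted with multiplicity, lies on the imaginary axis.

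**Keywords:** Model predictive control, time-optimal control, time-varying constraints, uniform global asymptotic stability, quadcopter.

## 1 Introduction

A quadcopter spends part of its thrust on flying its reference, and only the remainder is available for correcting errors. This reserve changes along the flight. When the reference is replanned online, it is known with certainty for a short time only. Two features are then desirable: (i) the controller exploits the announced reserve in full, and (ii) it is stable however the announcement is later revised.

In [2], model predictive control (MPC) of the outer loop is made globally stable using the smallest reserve over the whole flight. In [1], Izadi et al. replace this constant by the time-varying reserve and obtain stability from the terminal cost of [4], which exists because drag makes the dynamics marginally stable. Their optimization reads the reserve only over its prediction window, and their simulations show smaller errors than those of [2]. In [3], the time-varying bound is imposed directly on the input of a rescaled filter. None of these papers determines how much of the reserve a stabilizing controller can turn into speed.

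Related trade-offs are known elsewhere. In [5], time-optimal feedback is studied under parameter errors. In [6], a sliding-mode version of this feedback is applied to a double integrator with uncertain gain, and a gain ratio of 3 appears in the convergence condition. The number 3 below has the same origin. In [7], intermittent actuation is shown to limit the convergence rate of linear feedback. In [8], optimality under correct predictions is traded against robustness to wrong ones, for additive disturbances and without input bounds. These works do not consider a constraint that is known for a limited time and revisable afterwards.

Motivated by this gap, we determine when (i) and (ii) are compatible. Our contributions are:

1. the exact notice required with drag, for per-axis constraints and, with isotropic drag, for the coupled ball constraint (Theorem 2);
2. the exact limit on the speed-up for a drag-free axis (Theorem 3);
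3. a classification of single-input systems, which shows that marginal stability is not the deciding property (Theorem 4).

These are limits for the ideal outer loop. Theorems 2 and 3 omit the smoothing filter of [1], and the destabilizing bounds that we construct have jumps. We make no claim about the full cascade.

Sections 2 and 3 give the preliminaries and the problem. Section 4 describes the minimum-time controller. Sections 5, 6 and 7 contain the three results, Section 8 evaluates them numerically, and Section 9 concludes.

## 2 Preliminaries

The Euclidean norm is denoted by $\|\cdot\|$, and $a_+=\max(a,0)$. Consider

$$\dot x=Ax+Bu,\qquad u\in\mathbb R^m,\qquad \|u(t)\|\le\Delta(t),\tag{1}$$

where $(A,B)$ is controllable and $A$ has no eigenvalue with positive real part. We choose coordinates $x=(x_c,x_s)$ with $A=\operatorname{diag}(A_c,A_s)$, where $A_c$ has imaginary spectrum and $A_s$ is Hurwitz. The corresponding blocks of $B$ are $B_c$ and $B_s$.

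Fix $0<\underline\Delta<\bar\Delta$ and let $r=\bar\Delta/\underline\Delta$. A *plan* is a measurable function $\Delta:\mathbb R_{\ge0}\to[\underline\Delta,\bar\Delta]$. The minimum time needed to steer $x$ to the origin under a plan is $T^*(x,\Delta)$. We use the following classical facts.

**Theorem 1** ([9, Ch. 2], [10]).

(i) *$T^*(x,\underline\Delta)$ is finite and continuous in $x$, and $T^*(x,\Delta)\le T^*(x,\underline\Delta)$.*

(ii) *For $x\neq0$, a time-optimal input exists and is unique almost everywhere. An input that steers $x$ to the origin at time $T$ is optimal if and only if, on $[0,T]$,*

$$u=\Delta\,\frac{\phi}{\|\phi\|},\qquad \phi(t)=B^\top e^{A^\top(T-t)}\zeta,\qquad \zeta\ne0.\tag{2}$$

For sufficiency and uniqueness in (ii), note that all inputs that reach the origin by time $T$, extended by zero, give the same value of $\int_0^T\phi^\top u\,dt$. Only (2) maximizes this integral.

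## 3 Dynamics and Problem Setup

The outer-loop error dynamics of [1] are

$$\dot p=v,\qquad \dot v=-Dv+u,\qquad D=\operatorname{diag}(d_1,\dots,d_m),\tag{3}$$

where $p$ and $v$ are the position and velocity errors and $u$ is the desired acceleration error. With reference thrust $\bar T(t)$, the input is confined to a ball of radius $\min(\bar T(t)-\delta,\,T_{\max}-\bar T(t))$, for a small $\delta>0$. This is (1) with $m=3$. The inscribed cube used in [1] gives three copies of (1) with $m=1$.

A *scenario with notice $H>0$* consists of revision times $0=t_0<t_1<\cdots$, either finitely many or tending to infinity, and plans $\Delta_j$ issued at these times, such that

$$\Delta_{j+1}(s)=\Delta_j(s+t_{j+1}-t_j),\qquad 0\le s\le H.$$

The realized bound is $\Delta_j(t-t_j)$ on $[t_j,t_{j+1})$. Hence, the plan in force at any time is correct for the next $H$ seconds, and is only a forecast beyond that. A revision may leave the plan unchanged.

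A *controller* $\kappa$ assigns an admissible input signal to each state and plan. It is evaluated at each $t_j$, and its signal is applied until $t_{j+1}$. Thus, it keeps no memory across revisions. Any state feedback that reads the bound over a prediction window defines such a controller through its closed-loop input.

A controller is *uniformly globally asymptotically stable* (UGAS) if there is one $\beta\in\mathcal{KL}$ such that $\|x(t)\|\le\beta(\|x(0)\|,t)$ in every scenario with notice $H$.

Fix a tolerance $\rho\ge0$. The *settling time* is the time after which $\|x(t)\|\le\rho$ if the plan is never revised. A controller is *$\alpha$-optimal*, with $\alpha\ge1$, if its settling time is at most $\alpha T^*(x,\Delta)$ for every state and plan. The minimum-time controller $\kappa^*$ applies (2), followed by $u=0$. By Theorem 1, every controller that is $1$-optimal with zero tolerance has the same trajectories as $\kappa^*$.

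**Problem 1.** Determine the values of $r$ and $H$ for which $\kappa^*$ is UGAS. When it is not, determine what must be given up to obtain UGAS.

## 4 The Minimum-Time Controller

Tails of optimal inputs are optimal. Hence, at almost every time with $x(t)\ne0$, the input of $\kappa^*$ is $\Delta(t)\phi(0)/\|\phi(0)\|$, where $\phi$ is a function (2) for the current state and the plan in force.

**Lemma 1.** *Let $\mathcal N=\{x\mid T^*(x,\underline\Delta)\le H\}$. From $x\in\mathcal N$, the controller $\kappa^*$ reaches the origin within time $T^*(x,\underline\Delta)$ in every scenario.*

*Proof.* The optimal input ends within the part of the plan that cannot be revised. After any revision its tail still has the form (2), so it remains optimal. ∎

**Lemma 2.** *Let $A_c=0$. There is a compact set $\mathcal B$, independent of $H$, with the following property. The trajectories of $\kappa^*$ that start in a given bounded set are uniformly bounded and enter $\mathcal B$ within a uniform time, over all scenarios.*

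*Proof.* See Appendix A. ∎

Lemma 1 gives uniform local stability. Therefore, if $A_c=0$, then $\kappa^*$ is UGAS as soon as all trajectories from $\mathcal B$ reach $\mathcal N$ within a uniform time.

For the rest of this section and in Section 5, let $D=dI$ with $d>0$, so that $A_c=0$. We rescale time and state such that

$$d=1,\qquad \bar\Delta=1,\qquad \underline\Delta=\epsilon:=1/r.$$

The notice then becomes $dH$, which we again denote by $H$ in the proofs. The functions in (2) are $\phi(t)=\xi_0+\xi_1(e^t-1)$ with $(\xi_0,\xi_1)\neq0$. An input steers $(p,v)$ to the origin at time $T$ if and only if

$$\int_0^Tu\,dt=-(p+v),\qquad \int_0^T(e^t-1)u\,dt=p.\tag{4}$$

For scalar $p$ and $v$, the *stopping point* $\sigma(p,v,\Delta)$ is the position at which the velocity first vanishes under $u=-\operatorname{sign}(v)\Delta$. In particular, $\sigma=p$ if $v=0$. The distance needed to stop from speed $v$ under a constant bound $\mu$ is

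$$s_\mu(v)=v-\mu\ln(1+v/\mu),$$

so $|\sigma-p|\le|v|$.

**Lemma 3.** *Let an input of the form (2) steer $(p,v)\ne0$ to the origin.*

(i) *If $p$ and $v$ lie on a line through the origin, then so does $\phi$. If moreover $\sigma\ne0$, then $\phi(0)\sigma<0$.*

(ii) *Otherwise, $\phi(0)=-c_1p-c_2v$ for some scalars $c_1,c_2>0$.*

*Proof.* (i) For $n$ orthogonal to the line, (4) gives $\int_0^T\Delta\,(n^\top\phi)^2/\|\phi\|\,dt=0$. Thus $\phi$ lies on the line, and $u=\pm\Delta$ switches at most once. By symmetry, let the last arc have $u=-\Delta$. Then $v>0$ on that arc before time $T$.

Without a switch in $(0,T)$, we have $\sigma=0$. With a switch, $\phi(0)>0$. If $v(0)\le0$, then $\sigma$ is the position at the zero of $v$ on the first arc. Since $v>0$ from then until $T$, we get $\sigma<0$. If $v(0)>0$, immediate braking gives a strictly smaller velocity for all $t\in(0,T]$, and again $\sigma<p(T)=0$.

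(ii) By (4), $\xi_0$ and $\xi_1$ are linearly independent, so $\phi$ has no zero. Let $I_k=\int_0^T(e^t-1)^k\Delta/\|\phi\|\,dt$. Then (4) reads $I_0\xi_0+I_1\xi_1=-(p+v)$ and $I_1\xi_0+I_2\xi_1=p$. Hence

$$(I_0I_2-I_1^2)\,\xi_0=-I_2(p+v)-I_1p,$$

and $I_0I_2>I_1^2$ by the Cauchy–Schwarz inequality. ∎

## 5 Required Notice in the Presence of Drag

The distance needed to accelerate from rest to speed $w<1$ under $u=1$ is $a(w)=-\ln(1-w)-w$. Define the increasing functions

$$\begin{aligned}f(w)&=a(w)+s_\epsilon(w)=-\ln(1-w)-\epsilon\ln(1+w/\epsilon),\\ g(z)&=s_\epsilon(z)-s_1(z)=\ln(1+z)-\epsilon\ln(1+z/\epsilon),\end{aligned}$$

where $f$ maps $[0,1)$ onto $[0,\infty)$. The threshold is

$$\psi(r)=\max_{0\le z\le1}\ \ln\frac{f^{-1}(2g(z))+\epsilon}{z+\epsilon}.\tag{5}$$

Let $w_H(z)=(z+\epsilon)e^H-\epsilon$. This is the speed that is reduced to $z$ by braking for time $H$ under the bound $\epsilon$. By (5), $H>\psi(r)$ holds if and only if

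$$f(w_H(z))>2g(z)\quad\text{for all }z\ge0\text{ with }w_H(z)<1.\tag{6}$$

**Lemma 4.** *We have $\psi(r)=0$ for $r\le3$, and*

$$0<\psi(r)\le\ln\frac{2(r-1)}{r+1}<\ln2\qquad\text{for }r>3.$$

*Moreover, $\psi(r)\to\ln2$ as $r\to\infty$.*

*Proof.* The choice $z=0$ gives $\psi\ge0$. For $w=w_H(z)<1$ and any constant $k$,

$$\frac{d}{dz}\big[f(w)-kg(z)\big]=\frac1{z+\epsilon}\left[\frac{(1+\epsilon)w}{1-w}-\frac{k(1-\epsilon)z}{1+z}\right].\tag{7}$$

Take $k=2$ and $e^H=\max\big(1,2(r-1)/(r+1)\big)$. Since $w\ge e^Hz$, the derivative is nonnegative. Hence $f(w)\ge2g(z)$, which gives $\psi\le H$.

As $z\to0$, we have $f(z)\sim(r+1)z^2/2$ and $2g(z)\sim(r-1)z^2$. Thus $\psi>0$ for $r>3$. For fixed $z>0$, the fraction in (5) tends to $(2+z)/(1+z)^2$ as $\epsilon\to0$. Letting $z\to0$ gives the limit. ∎

**Theorem 2.** *Consider (3) with $D=dI$, $d>0$, any $m\ge1$, and notice $H>0$.*

(i) *The controller $\kappa^*$ is UGAS if and only if $dH>\psi(r)$. In that case, it reaches the origin in finite time.*

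(ii) *If $m=1$ and $dH<\psi(r)$, there are $\alpha>1$ and $\rho>0$ such that no $\alpha$-optimal controller with tolerance $\rho$ is UGAS.*

*Proof.* Steps 1–3 prove sufficiency in (i). Step 4 proves necessity, and Step 5 proves (ii).

*Step 1: reduction to a line.* Let $W=pv^\top-vp^\top$, so that $\dot W=-W+pu^\top-up^\top$. By Lemma 3, $pu^\top-up^\top$ is a nonpositive multiple of $W$. Hence $W$ decays at least as fast as $e^{-t}$.

Let $H>\psi(r)$, and suppose that for every $k$ some trajectory starts in $\mathcal B$ and avoids $\mathcal N$ on $[0,2k]$. Shift the $k$th trajectory in time by $k$. Along a subsequence, the states converge locally uniformly on $\mathbb R$, and the inputs and realized bounds converge weak-$*$.

The limit $(p,v,u,\Delta)$ satisfies (1) and (3). Its state is bounded and bounded away from the origin, and $W\equiv0$. The line spanned by $p$ and $v$ is continuous in time and constant on intervals where $p\ne0$. The zeros of $p$ are isolated, because $v\ne0$ there. Thus the line is fixed, and we regard $p,v,u$ as scalars.

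*Step 2: the limiting input.* Let $\Sigma(t)$ be the set of stopping points of $(p(t),v(t))$ over all plans that agree with $\Delta(t+\cdot)$ on $[0,H]$. We claim that

$$\begin{gathered}u=-\varsigma\Delta\ \text{ a.e. on every interval on which}\\ \text{all elements of }\Sigma(t)\text{ have the sign }\varsigma\in\{-1,1\}.\end{gathered}\tag{8}$$

Fix such a time $t$. Every subsequence has a further subsequence along which the plans in force converge weak-$*$, and the minimum times and normalized coefficients $(\xi_0,\xi_1)$ converge. The limiting plan agrees with $\Delta(t+\cdot)$ on $[0,H]$.

The limiting $\phi$ has at most one zero. Hence the optimal inputs converge weak-$*$ to an input of the form (2) that steers $(p(t),v(t))$ to the origin. By Lemma 3(i), the directions $\phi(0)/\|\phi(0)\|$ converge to $-\varsigma$. Dominated convergence gives (8).

In particular, $u=-\operatorname{sign}(p)\Delta$ wherever $|p|>|v|$. If $v$ had no zero after some time, then $p$ would converge. The Lipschitz function $v$ would tend to zero, so the limit of $p$ would be nonzero. Eventually $u$ would have constant sign and $|u|\ge\epsilon$, which contradicts $v\to0$.

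Thus $v$ has arbitrarily large zeros. Near each of them, $e^tv$ is strictly monotone in the direction $-\operatorname{sign}(p)$. So the zeros are isolated, and the signs of $p$ at them alternate.

*Step 3: one swing.* Let $t_a<t_b$ be consecutive zeros of $v$. By symmetry, let $p(t_a)=-P<0$, $p(t_b)=P'>0$, and $v>0$ in between.

On $[t_a,t_b]$, the minimum of $\Sigma(t)$ is attained by the plan that equals $1$ after time $H$. This minimum is continuous in $t$ and goes from $-P$ to $P'$. Let $t_*$ be its last zero. By (8), $u=-\Delta$ on $(t_*,t_b)$.

Since $P'\ne0$, we must have $t_b>t_*+H$. With $z=v(t_*+H)>0$, the definition of $t_*$ gives $p(t_*+H)=-s_1(z)$. The remaining stopping distance is at most $s_\epsilon(z)$, so

$$P'\le g(z).$$

On $[t_*,t_*+H]$, we have $\dot v\le-v-\epsilon$. Integrating backwards shows that $v(t_*)\ge w:=w_H(z)$, and that the distance covered on this interval is at least $s_\epsilon(w)-s_\epsilon(z)$.

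On $[t_a,t_*]$, we have $v<1$ and $\frac{d}{dt}a(v)\le v$. The distance covered there is therefore at least $a(w)$. Adding the distances gives

$$P\ge a(w)+s_\epsilon(w)-s_\epsilon(z)+s_1(z)=f(w)-g(z).\tag{9}$$

Hence $P-P'\ge f(w_H(z))-2g(z)$. This function of $z\ge0$ is continuous, is positive by (6), and tends to infinity as $w_H(z)\to1$. It therefore has a positive lower bound. The amplitude decreases by a fixed amount in each of infinitely many swings, which is impossible. By Lemmas 1 and 2, $\kappa^*$ is UGAS and converges in finite time.

*Step 4: a persistent oscillation.* Let $0<H\le\psi(r)$ and restrict attention to one coordinate axis. A maximizer $z_0$ in (5) satisfies $z_0>0$ and $w_H(z_0)<1$. The function $F(z)=f(w_H(z))-g(z)$ is positive and unbounded, and it is strictly increasing by (7). Moreover,

$$P_0:=F(z_0)\le g(z_0),$$

with strict inequality if $H<\psi(r)$.

For $P\ge P_0$, put $z=F^{-1}(P)\ge z_0$, $w=w_H(z)$ and $\tau_1=-\ln(1-w)$. Let $\Delta^P$ be the plan that equals $\epsilon$ on $[\tau_1,\tau_1+H]$ and $1$ elsewhere. Starting from $(-P,0)$, apply full acceleration until $\tau_1$ and full braking afterwards. This gives equality in (9), so the motion ends at the origin. Its state $(p_1,w)$ at time $\tau_1$ satisfies

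$$p_1+s_\epsilon(w)=g(z)\in[g(z_0),1).\tag{10}$$

Define the compact set

$$\mathcal K=\{(p,v)\mid w_H(z_0/2)\le v\le1,\ \ P_0\le p+s_\epsilon(v)\le2\}.$$

For $x=(p,v)\in\mathcal K$, put $P=p+s_\epsilon(v)$ and $\tau_0=\ln(1+v/\epsilon)>H$. Let $\Delta_x$ be the plan that equals $\epsilon$ on $[0,\tau_0)$ and continues as $\Delta^P$.

Under this plan, consider braking to rest at $P$ and then performing the mirror image of the motion above. The input switches once, so it is optimal by Theorem 1. At time $\tau_0+\tau_1$ the state is $-x^+$, where $x^+=(p_1,w)$ belongs to $\mathcal K$ by (10).

At that time, the next $H$ seconds of the plan equal $\epsilon$. We may therefore revise the plan to $\Delta_{x^+}$ and repeat the construction by symmetry. The trajectory returns to $\pm\mathcal K$ forever, so $\kappa^*$ is not UGAS.

*Step 5: nearly optimal controllers.* If $H<\psi(r)$, then $x^+$ lies in the interior of $\mathcal K$. The plan $\Delta_x$ (in $L^1$), the time $\tau_0+\tau_1$ and the minimum time all depend continuously on $x\in\mathcal K$.

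Let $x_k\to x$ in $\mathcal K$, $\alpha_k\to1$ and $\rho_k\to0$. Take any inputs, admissible for $\Delta_{x_k}$, that bring $x_k$ within distance $\rho_k$ of the origin at time $\alpha_kT^*(x_k,\Delta_{x_k})$. Every weak-$*$ limit is optimal for $(x,\Delta_x)$. By uniqueness, the states at the revision times converge to $-x^+$.

By compactness, there are thus $\alpha>1$ and $\rho>0$ such that every $\alpha$-optimal controller takes each $x\in\mathcal K$ into $-\mathcal K$ at time $\tau_0+\tau_1$. The same holds with the signs reversed. The revisions of Step 4, chosen for the actual state, then prevent convergence. ∎

**Corollary 1.** *Under the cube constraint, with $d_1,d_2,d_3>0$, the three per-axis minimum-time controllers are UGAS if and only if $H\min_id_i>\psi(r)$.*

**Remark 1.** The time $\ln2/d$ is the half-life of the velocity under drag alone. By Lemma 4 and Theorem 2, it is the shortest notice that works for all $r$. For $r\le3$, any positive notice suffices.

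## 6 A Speed Limit in the Absence of Drag

Let $m=1$ and $d=0$. A controller that uses only the smallest bound, in the spirit of [2], needs time $2\sqrt{P/\underline\Delta}$ to go from $(\pm P,0)$ to the origin. Let $T_\kappa(P)$ be the larger of the settling times of $\kappa$ from these two states under the constant plan $\bar\Delta$. We define the speed-up

$$\mathcal S(\kappa)=\liminf_{P\to\infty}\frac{2\sqrt{P/\underline\Delta}}{T_\kappa(P)}.$$

Without a stability requirement, the best value is $\sqrt r$.

**Theorem 3.** *For $m=1$, $d=0$, every notice $H>0$ and every tolerance $\rho\ge0$,*

$$\sup_{\kappa\text{ UGAS}}\mathcal S(\kappa)=\begin{cases}\sqrt r,& r\le3,\\[1ex] \dfrac{2}{2\sqrt{1+1/r}-\sqrt{2-2/r}},& r>3.\end{cases}$$

*This value is less than $2+\sqrt2$ and tends to $2+\sqrt2$ as $r\to\infty$. It is approached by static feedback laws that use only the current value of the bound.*

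*Proof.* See Appendix B. ∎

For this measure of performance, a longer notice therefore brings no benefit without drag.

## 7 General Linear Systems

The stability proof in [1] rests on marginal stability. For Problem 1, the dividing line lies elsewhere.

**Theorem 4.** *Consider (1) under the assumptions of Section 2.*

(i) *If $A_c=0$, then for any $m$ and any $\underline\Delta,\bar\Delta$ there is a finite notice with which $\kappa^*$ is UGAS.*

(ii) *Let $m=1$ and $A_c\ne0$, and let $\nu$ be the size of the largest Jordan block of $A_c$. There is a constant $C$, depending only on $(A,B)$, with the following property. If $r\ge C\alpha^\nu$, then for every notice and every tolerance, every $\alpha$-optimal controller has an unbounded trajectory in some scenario.*

*Consequently, for $m=1$, every $r$ admits a notice with which $\kappa^*$ is UGAS if and only if $A$ has at most one eigenvalue on the imaginary axis, counted with multiplicity.*

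*Proof.* For (i), take $H\ge\max_{x\in\mathcal B}T^*(x,\underline\Delta)$ and apply Lemmas 1 and 2. For (ii), see Appendix C. The last statement follows because, for a controllable single-input pair, $A_c=0$ holds exactly when $\dim x_c\le1$. ∎

Part (i) covers anisotropic drag with the ball constraint. It also covers the twelfth-order model of [1], if the bound is imposed on its input only. Part (ii) covers the harmonic oscillator, although that system is marginally stable.

## 8 Numerical Illustration

The table gives rounded values of (5) and of the limit in Theorem 3.

| $r$ | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|
| Threshold $\psi(r)$ for $dH$ | 0 | 0.12 | 0.42 | 0.69 |
| Drag-free speed-up without UGAS | 1.73 | 3.16 | 10 | $\infty$ |
| Drag-free speed-up with UGAS | 1.73 | 2.65 | 3.32 | 3.41 |

The first case study of [1] has a prediction window of $1$ s and a smallest mass-normalized drag coefficient of $0.26$, which we read in $\mathrm s^{-1}$. By Corollary 1, a notice of $1$ s suffices for $r=10$ but not for $r=100$. A notice of $2.7$ s suffices for every $r$.

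## 9 Conclusion

This paper has determined when time-optimal use of a revisable thrust reserve is compatible with stability of the ideal quadcopter outer loop. For one axis, or for a ball constraint with isotropic drag, the condition is $dH>\psi(r)$, and one drag half-life of notice is always enough. For a drag-free axis, stability limits the speed-up on large rest-to-rest transfers to less than $2+\sqrt2$. Among single-input systems, a second eigenvalue on the imaginary axis makes every finite notice insufficient when $r$ is large.

The exact threshold remains open for a ball constraint with anisotropic drag, for rate-limited bounds such as those assumed in [1], and for the twice differentiable inputs that the attitude loop requires.

## Appendix A. Proof of Lemma 2

The state $x_s$ is uniformly bounded and uniformly ultimately bounded under all admissible inputs. It therefore suffices to find $c>0$ with the following property: for every $Z$ there is $Y$ such that $\frac d{dt}\|x_c\|\le-c$ whenever $\|x_s\|\le Z$ and $\|x_c\|\ge Y$.

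Since $A_c=0$, the matrix $B_c$ has full row rank. In (2), write

$$\phi(t)=\phi_c+k(t),\qquad \phi_c=B_c^\top\zeta_c,\qquad k(t)=B_s^\top e^{A_s^\top(T-t)}\zeta_s.$$

The minimum time satisfies $T\ge\|x_c\|/(\bar\Delta\|B_c\|)$, so it is large when $Y$ is large.

Suppose that $\zeta_s\ne0$, and normalize $\|\zeta_s\|=1$. Pointwise,

$$k^\top\phi/\|\phi\|\ge\|k\|-2\min(\|k\|,\|\phi_c\|).$$

The condition $x_s(T)=0$ thus gives

$$-\zeta_s^\top e^{A_sT}x_s=\int_0^Tk^\top u\,dt\ge\underline\Delta\int_0^T\|k\|\,dt-2\bar\Delta\int_0^T\min(\|k\|,\|\phi_c\|)\,dt.$$

The left-hand side tends to zero as $T\to\infty$. By controllability, $\int_0^T\|k\|\,dt$ has a positive lower bound for $T\ge1$. Since $k$ decays exponentially in $T-t$, the last integral tends to zero with $\|\phi_c\|$, uniformly in $T$. Hence $\|\phi_c\|$ has a positive lower bound when $T$ is large.

With $n=\phi_c/\|\phi_c\|$, we obtain constants $C_0,c_0>0$ such that

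$$\Big\|\frac{\phi(t)}{\|\phi(t)\|}-n\Big\|\le\frac{2\|k(t)\|}{\|\phi_c\|}\le C_0e^{-c_0(T-t)}.$$

This also holds if $\zeta_s=0$. The condition $x_c(T)=0$ now yields $x_c=-B_cn\int_0^T\Delta\,dt+O(1)$.

The unit vector $n$ lies in the range of $B_c^\top$, so $\|B_cn\|\ge b_0$ for a constant $b_0>0$. As $Y\to\infty$, the direction of $x_c$ approaches that of $-B_cn$, and the direction of $\phi(0)$ approaches $n$. Therefore $\frac d{dt}\|x_c\|\le-\underline\Delta b_0/2$ for large $Y$. ∎

## Appendix B. Proof of Theorem 3

Normalize $\underline\Delta=1$ and $\bar\Delta=r$, and let $q=p+v_+^2/2$. For $0<\lambda\le(r-1)/2$, define

$$v_1=\sqrt{\frac{2r(1+\lambda)P}{r+1}},\qquad v_2=\sqrt{\frac{2r\lambda P}{r-1}},$$

$$\tau_\lambda\sqrt P=\Big(1+\frac1r\Big)v_1-\Big(1-\frac1r\Big)v_2.$$

Then $v_1,v_2\le\sqrt{rP}$. The claimed supremum is $2/\tau_{\lambda^*}$, where $\lambda^*=\min(1,(r-1)/2)$.

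*Upper bound.* Every transfer from $(-P,0)$ to the origin takes time $T\ge2\sqrt{P/r}$. A state of norm at most $\rho$ can be brought to the origin in bounded time along a bounded path. This settles the case $r\le3$.

Next, suppose that $q<\lambda P$ throughout such a transfer. Then $R=\sqrt{2(\lambda P-p)}$ satisfies $\dot R=-v/R\ge-1$. Since $|u|\le r$, we have

$$p(v_1/r)\le-P+\frac{v_1^2}{2r},\qquad p(T-v_2/r)\ge-\frac{v_2^2}{2r}.$$

These inequalities say that $R(v_1/r)\ge v_1$ and $R(T-v_2/r)\le v_2$. As $v_1/r\le T-v_2/r$, it follows that $T-(v_1+v_2)/r\ge v_1-v_2$. That is,

$$T\ge\tau_\lambda\sqrt P.\tag{11}$$

Now let $r>3$, and suppose that a UGAS controller has $T_\kappa(P)\le\tau\sqrt P$ for all large $P$, with $\tau<\tau_1$. Choose $\lambda\in(1,(r-1)/2]$ with $\tau_\lambda>\tau$, and start at $(-P,0)$ with the constant plan $r$.

For large $P$, (11) implies that $q$ reaches $\lambda P$ at a first time $t_*\le\tau\sqrt P$. The velocity $v_*$ at that time satisfies $0\le v_*\le r\tau\sqrt P$. At $t_*$, revise the plan to equal $1$ on $(H,H+(v_*-rH)_+)$ and $r$ elsewhere.

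Under any input, $v\ge0$ until the time $t_*+\min(H,v_*/r)+(v_*-rH)_+$. The position at that time is at least

$$p(t_*)+\tfrac12(v_*-rH)_+^2\ge\lambda P-r^2H\tau\sqrt P.$$

From then on the plan is constant. Since the controller is UGAS, the velocity vanishes at some first subsequent time. The position there is at least $(1+\lambda)P/2$ if $P$ is large. Issue the constant plan $r$ again and repeat with reversed signs. This produces an unbounded trajectory, a contradiction.

*Lower bound.* Let $0<\lambda<\lambda^*$ and $c=\frac{r-\lambda}{2r(1+\lambda)}$, so that $\frac1{2r}<c<\frac12$. For $v>0$, and for $v=0>p$, define

$$u=\begin{cases}\Delta(t),& p<-cv^2,\\ -1,& -cv^2\le p<-v^2/(2r),\\ -\Delta(t),& p\ge-v^2/(2r).\end{cases}$$

Extend this law by odd symmetry, with $u=0$ at the origin. While $v>0$, the function $p+cv^2$ increases in the first two regions, and $p+v^2/(2r)$ never decreases. The regions are thus traversed in the order listed, and the motion can stop only at some $p\ge0$.

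Start from $(-P,0)$. Since $u\le r$, we have $v^2/(2r)-p\le P$. The inequality $p\le-cv^2$ is equivalent to $q\le\lambda\,(v^2/(2r)-p)$, so $q\le\lambda P$ in the first region. Afterwards, $\dot q=v(1+u)\le0$. The next rest position therefore lies in $[0,\lambda P]$.

Moreover, $v^2/2=q-p\le2P$ and $|u|\ge1$, so the swing lasts at most $4\sqrt P$. For a general initial state, the same estimates with $P=|p|+v^2$ bound the time and position of the first rest. Amplitudes and durations then decay geometrically in every scenario, which gives UGAS.

Under the constant plan $r$, the motion accelerates at rate $r$ to $v_1$, decelerates at rate $1$ to $v_2$, and brakes at rate $r$ to the origin. This takes time $\tau_\lambda\sqrt P$. Letting $\lambda\to\lambda^*$ completes the proof. ∎

## Appendix C. Proof of Theorem 4(ii)

We construct a plan under which every fast transfer has a large intermediate peak, in the sense of [11], and revise the plan at that peak. The rescaling is the one used in [7]. Normalize $\underline\Delta=1$, and let $n=\dim x_c\ge2$ and $b=B_c$.

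*Rescaling.* Write $A_c=\Omega+Z$, with $\Omega$ semisimple, $Z$ nilpotent and $\Omega Z=Z\Omega$. By controllability, $\mathbb R^n$ is the direct sum of the spaces

$$V_j=\operatorname{span}\{\Omega^kZ^{j-1}b\mid k\ge0\},\qquad j=1,\dots,\nu.$$

Choose an inner product for which these spaces are orthogonal and $\Omega$ is skew-symmetric. Let $\delta_L$ act as multiplication by $L^j$ on $V_j$. Then $y(s)=e^{-L\Omega s}e^{-Zs}\delta_L^{-1}x_c(Ls)$ satisfies

$$y'(s)=\gamma_L(s)\,u(Ls),\qquad \gamma_L(s)=e^{-L\Omega s}e^{-Zs}b.$$

The curve $\gamma=\gamma_1$ is analytic, and its values on any interval span $\mathbb R^n$.

*Choice of bases.* Put $K=2+2^{\nu+1}e^{\|Z\|}$. For each unit vector $\hat y$, there are $0<s_1<\dots<s_n<1$ such that the vectors $\gamma(s_i)$ form a basis and

$$\hat y=\sum_ic_i\gamma(s_i),\qquad \max_i\|c_i\gamma(s_i)\|>K.\tag{12}$$

Indeed, choose $s_0\in(0,1)$ with $\gamma(s_0)$ not parallel to $\hat y$, and a linear functional that vanishes at $\gamma(s_0)$ and equals $1$ at $\hat y$. Applying it to the expansion shows that $\max_i|c_i|\to\infty$ as all $s_i\to s_0$.

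Condition (12) is open in $\hat y$, so finitely many bases suffice for the unit sphere. Choose $M$ such that, in each of these bases, the coordinates of any vector $y$ are at most $M\|y\|$ in absolute value. Set

$$\Gamma=\max_{[0,1]}\|\gamma\|,\qquad \vartheta=\min\Big(1,\frac1{M\Gamma}\Big),\qquad \eta=\frac{\vartheta}{6nM}.$$

Choose $\ell>0$ such that, for each basis, the intervals $J_i=[s_i,s_i+\ell]\subset(0,1)$ are disjoint and $\|e^{-Zs}b-e^{-Zs_i}b\|\le\eta/2$ on $J_i$. The function $t\mapsto e^{-\Omega t}$ is almost periodic. Hence there is $\mu>0$ such that, for all large $L$, each $J_i$ contains a set $E_i$ of measure $\mu$ on which $\|\gamma_L(s)-\gamma(s_i)\|\le\eta$.

Finally, take $\Lambda=C_1\alpha^\nu$, with $C_1$ so large that

$$\int_0^{2\alpha}\|e^{-Zs}b\|\,ds\le\vartheta\Lambda/3,\qquad 2M\Lambda/\mu\ge1.$$

We put $C=2MC_1/\mu$, which depends only on $(A,B)$, and assume $r\ge C\alpha^\nu$.

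*The plan.* At a revision, reset the clock and define the *scale* $L$ of the state by $\|\delta_L^{-1}x_c\|=\Lambda$. Assume that $L$ is large, depending on $r$, $\alpha$, $H$ and $\rho$. Select a basis satisfying (12) for $\hat y=y(0)/\Lambda$. Keep the plan unchanged on $[0,H]$. After time $H$, set $\Delta(Ls)=2M\Lambda/\mu\le r$ for $s\in\bigcup_iE_i$, and $\Delta=1$ elsewhere.

Let $\tilde\gamma_i$ be the mean of $\gamma_L$ over $E_i$. Since $nM\eta\le1/2$, every $\theta\in\mathbb R^n$ satisfies

$$\max_i|\theta_i|\le2M\Big\|\sum_i\theta_i\tilde\gamma_i\Big\|.$$

Hence an admissible input that is constant on each $E_i$, and zero elsewhere, gives $x_c(L)=0$. If the scenario starts with $x_s=0$, then $x_s$ remains in a bounded set that depends only on $r$. The state $(0,x_s)$ can therefore be brought to the origin in bounded time. Thus $T^*\le2L$, and an $\alpha$-optimal controller has $\|x(2\alpha L)\|\le\rho$ if this plan is not revised.

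*The peak.* For this controller, put $\theta_i=\int_{E_i}u(Ls)\,ds$, so that $|\theta_i|\le2M\Lambda$. Replacing $\gamma_L$ by $\gamma(s_i)$ on the sets $E_i$ changes increments of $y$ by at most $\vartheta\Lambda/3$. The part of $[0,2\alpha]$ where $\Delta=1$ contributes at most $\vartheta\Lambda/3$. The interval $[0,H/L]$ and the final value $y(2\alpha)$ are of order $1/L$, so together they contribute at most $\vartheta\Lambda/3$. Consequently,

$$\Big\|\Lambda\hat y+\sum_i\theta_i\gamma(s_i)\Big\|\le\vartheta\Lambda,\qquad \|y(s_i+\ell)-y(s_i)-\theta_i\gamma(s_i)\|\le\vartheta\Lambda.$$

The first inequality gives $|\theta_i+\Lambda c_i|\le M\vartheta\Lambda$. By (12), some $i$ has $\|\theta_i\gamma(s_i)\|\ge(K-1)\Lambda$. By the second inequality, at one endpoint $s$ of $J_i$ we have

$$\|y(s)\|\ge(K-2)\Lambda/2=2^\nu e^{\|Z\|}\Lambda.$$

It follows that $\|\delta_L^{-1}x_c(Ls)\|\ge2^\nu\Lambda$, and hence $\|\delta_{2L}^{-1}x_c(Ls)\|\ge\Lambda$.

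The scale has thus at least doubled at time $Ls$, and we make the next revision at that time. Since $s$ is bounded away from zero, the revision times tend to infinity. So does the scale, and the trajectory is unbounded. ∎
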